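# Count the Groups: the Spectrum of Deep Group-Normalised Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group normalisation is the standard batch-independent substitute for batch normalisation. Lubana, Dick and Tanaka proposed that a deep random network with $G$ groups keeps a rank of order $\sqrt G$, where $G$ is the width divided by the group size. We settle this question for fully connected ReLU networks of finite width and unbounded depth. Following the spectral analysis of attention by Nait Saada, Naderi and Tanner, we split the Gram matrix of $N$ inputs into an outlier and a bulk. For groups of large size $g$ we show that (i) the bulk carries a fraction of order $g^{-2}$ of the trace, so the effective rank stays close to $1$ however many groups are used; (ii) with the outlier removed, the effective rank is asymptotic to $(\frac1{N-1}+\frac2G)^{-1}$, which is $G/2$ for large batches; and (iii) exactly $\lfloor G/2\rfloor-1$ singular values of the Jacobian grow with depth. We deduce that all inputs merge when there are at most three groups, and that four groups keep them apart.

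## 1 Introduction

Deep random networks tend to give all inputs the same representation, and normalisation layers are widely used to prevent this. Group normalisation [WH18] divides a layer of width $d$ into $G$ groups of $g$ neurons and standardises each group, separately for each input. The case $G=1$ is layer normalisation [BKH16].

How much rank does this preserve? Linear residual networks with batch normalisation keep an effective rank of $\Omega(\sqrt d)$ [DKB+20]. By analogy, Lubana, Dick and Tanaka [LDT21] claimed the rate $\Omega(\sqrt{d/g})$ for group normalisation, and supported it with stable-rank measurements on convolutional networks. We know of no proof of this or any other rank law for group normalisation at finite width and unbounded depth. Here we determine the law for fully connected ReLU networks, with its leading constant. The proposed bound fails for the Gram matrix itself. It holds once one eigenvalue is removed, but the true growth is then linear in $d/g$.

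The idea comes from the study of softmax attention in [NNT24]. There, an attention matrix is a multiple of the all-ones matrix plus a small bulk. The gap between them makes the stable rank collapse, and subtracting the all-ones part reveals a stable rank of linear size. Our Gram matrices have the same structure.

Informally, consider two representations at a small distance $t$. Normalisation multiplies $t^2$ by about $1+1/g$, and the ReLU multiplies it by about $1-2t/(3\pi)$. Every pair therefore settles near $t_*=3\pi/(2g)$. The batch becomes a small simplex: its centre gives the outlier and its shape gives the bulk. Finite width perturbs the shape with variance of order $1/d$ per layer, and the shape recovers at a rate of order $1/g$. The ratio $d/g$ determines the rank of the bulk.

### 1.1 Related work

The closest rigorous results concern batch normalisation. The analyses in [DKB+20, DJB21] treat linear activations under additional assumptions, and the nonlinear analysis in [JDB23] assumes geometric ergodicity. We need no ergodicity assumption. The expansion factor $(g-2)/(g-3)$ used below appears in the infinite-width theory of [YPR+19], with the batch size in place of $g$. Collapse under layer normalisation is discussed in [LMEL21] and examined experimentally in [Eve26].

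For unnormalised ReLU networks, Jakub and Nica [JN24] compute the finite-width decay of the angle between two inputs. Lyapunov exponents of leaky ReLU networks are studied in [KSK26].

We borrow four further ideas: the arc-cosine kernel [CS09], Newman's computation of Lyapunov exponents by rotation invariance [New86], the link between the top exponent and two-point motion [Bax91], and the comparison of generators in steady state (see e.g. [BD17]).

### 1.2 Organisation of the paper

Section 2 establishes the spectral gap and the rank of the bulk. Section 3 fixes the number of groups and finds the threshold for collapse in depth. Section 4 discusses the scope of the results. All proofs are in the Appendix.

## 2 Group normalisation and the spectral gap

### 2.1 Group normalisation at initialisation

Let $\mathbf P=\mathbf I_g-g^{-1}\mathbf 1\mathbf 1^\top$, and write $|\cdot|$ for the Euclidean norm. For $h\in\mathbb R^g$ put
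$$\sigma(h)=|\mathbf Ph|/\sqrt g,\qquad y(h)=\mathbf Ph/\sigma(h),\qquad \Phi(h)=\max(y(h),0).$$
This is group normalisation with unit gain, zero shift and no regularising constant, followed by a ReLU. On $\mathbb R^d$, with $d=Gg$, the map $\Phi$ acts group by group.

Take any $N\ge2$ pairwise non-collinear unit inputs $x_0^1,\dots,x_0^N$, and set
$$x^a_{\ell}=\frac{\Phi(\mathbf W_\ell x^a_{\ell-1})}{|\Phi(\mathbf W_\ell x^a_{\ell-1})|}.$$
The matrices $\mathbf W_\ell\in\mathbb R^{d\times d}$ are independent, with i.i.d. $\mathcal N(0,1)$ entries. Since $\Phi$ is scale invariant, neither the weight variance nor the division by the norm affects later layers.

We study the Gram matrix and its projection away from the all-ones direction:
$$\boldsymbol\Sigma_\ell=(\langle x^a_\ell,x^b_\ell\rangle)_{a,b},\qquad \boldsymbol\Sigma_\ell^\perp=\mathbf H\boldsymbol\Sigma_\ell\mathbf H,\qquad \mathbf H=\mathbf I_N-N^{-1}\mathbf 1\mathbf 1^\top .$$
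As in [DKB+20], we average over depth. Write
$$\bar{\mathbb E}Z=\limsup_{L\to\infty}\frac1L\sum_{\ell=1}^L\mathbb EZ_\ell,\qquad \delta=g^{-1/2}+G^{-1/2}.$$
Throughout this section $g,G\ge K$, and $K,C$ are absolute constants. No relation between $g$, $G$ and $N$ is required.

**Theorem 1 (Spectral gap).** *The eigenvalues $\lambda_1\ge\dots\ge\lambda_N$ of $\boldsymbol\Sigma_\ell$ satisfy $\sum_{i\ge2}\lambda_i=N-\lambda_1\le\operatorname{tr}\boldsymbol\Sigma^\perp_\ell$, and*
$$\bar{\mathbb E}\left|\frac{g^2\operatorname{tr}\boldsymbol\Sigma^\perp}{N-1}-\frac{9\pi^2}{8}\right|\le C\delta .$$

### 2.2 Rank collapse at every width

We use the effective rank of [DKB+20],
$$r(\boldsymbol\Sigma)=(\operatorname{tr}\boldsymbol\Sigma)^2/\|\boldsymbol\Sigma\|_F^2 .$$
It is at most the rank. It is at least each of the two usual stable ranks, $\operatorname{tr}\boldsymbol\Sigma/\|\boldsymbol\Sigma\|$ and $\|\boldsymbol\Sigma\|_F^2/\|\boldsymbol\Sigma\|^2$.

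**Proposition 2 (Collapse of the effective rank).**
$$\bar{\mathbb E}\left|1-\frac1{r(\boldsymbol\Sigma)}-\Big(1-\frac1N\Big)\frac{9\pi^2}{4g^2}\right|\le\frac{C\delta}{g^2}.$$

At a typical layer, all three notions of stable rank are thus $1+O(g^{-2})$, even as $G\to\infty$.

### 2.3 The rank of the bulk

Our main result says that the outlier conceals a bulk of large rank.

**Theorem 3 (Linear rank law).**
$$\bar{\mathbb E}\left|\frac{r_*}{r(\boldsymbol\Sigma^\perp)}-1\right|\le C\sqrt\delta,\qquad\text{where}\quad r_*=\Big(\frac1{N-1}+\frac2G\Big)^{-1}.$$

A batch with $N\ll G$ therefore has nearly the largest possible effective rank, $N-1$. For $N\gg G$ the effective rank saturates at $G/2$. By Cauchy–Schwarz, a subspace that captures half the variance of the batch has dimension at least $r(\boldsymbol\Sigma^\perp)/4$. For large batches, this strengthens the proposed lower bound from $\sqrt{d/g}$ to $d/g$.

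## 3 The interplay between groups and depth

In practice the number of groups is fixed, commonly at $32$, while the width grows. We now take $G$ fixed and $g$ large.

### 3.1 The spectrum of the Jacobian

Let $\mathbf J_L$ be the differential of $x_0\mapsto x_L$, viewed as a map between unit spheres, at a fixed input.

**Theorem 4 (Lyapunov spectrum).** *Fix $G\ge2$ and let $g$ be large. For $1\le k\le G-1$, the limit $\gamma_k=\lim_L L^{-1}\log s_k(\mathbf J_L)$ exists almost surely and is deterministic. As $g\to\infty$,*
$$\gamma_k=\frac{G-2k-1-1/\pi+o(1)}{2d}.$$
*For $k\ge G$, almost surely $s_k(\mathbf J_L)=0$ for all large $L$. In particular, exactly $\lfloor G/2\rfloor-1$ singular values grow exponentially, and all others tend to zero.*

With $32$ large groups, exactly $15$ directions expand.

### 3.2 Four groups are necessary and sufficient

The top exponent changes sign between $G=3$ and $G=4$. This also decides the fate of inputs that start far apart.

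**Theorem 5 (Threshold for collapse in depth).** *Fix $G$, let $g\ge g_0(G)$, and put $t_\ell=|x^1_\ell-x^2_\ell|$.*

1. *If $G\le3$, then $t_\ell\to0$ almost surely. Hence $\boldsymbol\Sigma_\ell\to\mathbf 1\mathbf 1^\top$ for every batch.*
2. *If $G\ge4$, then $\bar{\mathbb E}|\log t|$ is bounded by a constant depending only on $g$ and $G$. In particular, $\mathbb P(t_\ell\to0)=0$.*

## 4 Further insights

**Convolutional networks.** The outlier is present in any architecture. Suppose that a group contains $m$ entries, counting channels and positions. A normalised group $y$ satisfies
$$\|y_+\|_1=\|y_-\|_1\ge\max(|y_+|,|y_-|)\ge\sqrt{m/2}.$$
Every ReLU output therefore has cosine at least $(2m)^{-1/2}$ with the all-ones vector. It follows that $\lambda_1(\boldsymbol\Sigma)\ge N/(2m)$ and $r(\boldsymbol\Sigma)\le4m^2$, for all weights and widths. The uncentred stable rank cannot grow like $\sqrt G$ in that setting either.

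**What remains open.** Our results on the bulk and the Jacobian are proved only for fully connected layers and sufficiently large groups. They do not cover convolutions, instance normalisation or residual connections. We have not computed $K$ or $g_0(G)$, and we report no experiments.

## 5 Conclusion

In a deep group-normalised ReLU network at initialisation, the group size sets the gap between the outlier and the bulk, and the number of groups sets the rank of the bulk. For large batches that rank is asymptotically half the number of groups. With fewer than four large groups, the bulk disappears.

## A Appendix

- Section A.1 proves the results of the main text.
- Section A.2 states and proves the supporting lemmas.

A prime on a quantity that evolves with depth denotes its value at the next layer. The symbol $\mathbb E_\ell$ denotes expectation given the first $\ell$ layers. We use two moment notations.

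- $Z=O_*(a)$ means that for each $p$, the $L^p$ norm of $Z$ over one fresh weight matrix is at most $C_pa$ whenever $g\ge K_p$.
- $Z=\bar O(a)$ means that for each $p$, $(\bar{\mathbb E}|Z|^p)^{1/p}\le C_pa$ whenever $g,G\ge K_p$.

Both kinds of bound add and multiply, by the Minkowski and Hölder inequalities. Only finitely many moments are used in the end. By the Marcinkiewicz–Zygmund inequality, a sum of $G$ independent centred $O_*(a)$ variables is $O_*(a\sqrt G)$.

With $t_*$ as in Lemma 2, put
$$e_{ab}=|x^a-x^b|^2/t_*^2-1\quad(a\ne b),\qquad e_{aa}=0.$$

### A.1 Proofs

**Proof of Theorem 1 and Proposition 2.** The Rayleigh quotient of $\mathbf 1$ gives $\lambda_1\ge\mathbf 1^\top\boldsymbol\Sigma\mathbf 1/N=N-\operatorname{tr}\boldsymbol\Sigma^\perp$.

Let $\mathbf E=(e_{ab})$, and let $\bar e$ be the mean of its off-diagonal entries. Since $\boldsymbol\Sigma_{ab}=1-|x^a-x^b|^2/2$,
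$$\boldsymbol\Sigma^\perp=\frac{t_*^2}2(\mathbf H-\mathbf{HEH}),\qquad \operatorname{tr}\boldsymbol\Sigma^\perp=\frac{t_*^2}2(N-1)(1+\bar e).\tag{1}$$
Lemma 2 gives $t_*^2=\frac{9\pi^2}{4g^2}(1+O(1/g))$, and Lemma 4 gives $\bar e=\bar O(G^{-1/2})$. This proves Theorem 1.

For $a\ne b$, the same lemmas give
$$1-\boldsymbol\Sigma_{ab}^2=|x^a-x^b|^2-\tfrac14|x^a-x^b|^4=t_*^2(1+\bar O(\delta)).$$
Proposition 2 follows because $1/r(\boldsymbol\Sigma)=N^{-2}\sum_{a,b}\boldsymbol\Sigma_{ab}^2$. ∎

**Proof of Theorem 3.** By (1),
$$\frac{(1+\bar e)^2}{r(\boldsymbol\Sigma^\perp)}=\frac{1+2\bar e}{N-1}+\frac{\|\mathbf{HEH}\|_F^2}{(N-1)^2}.\tag{2}$$
The rows and columns of $\mathbf{HEH}$ sum to zero, and it has the same double differences as $\mathbf E$. Hence
$$\frac{\|\mathbf{HEH}\|_F^2}{N^2}=\frac2G\cdot\frac1{N^4}\sum_{a,b,c,f}\tau_{abcf}^2,\qquad \tau_{abcf}=\sqrt{\frac G8}\,(e_{af}+e_{bc}-e_{ac}-e_{bf}).\tag{3}$$
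Each $\tau_{abcf}$ is $\bar O(1)$ by Lemma 4.

Expand the square of $N^{-4}\sum(\tau_{abcf}^2-1)$. All but a fraction $O(1/N)$ of the terms have eight distinct indices, and Lemma 5 applies to those terms. Therefore
$$\bar{\mathbb E}\Big(N^{-4}\sum\tau_{abcf}^2-1\Big)^2\le C(\delta+1/N).$$
Since $G^{-1}N^{-1/2}\le G^{-1/2}/r_*$, equations (2) and (3) yield
$$(1+\bar e)^2\,\frac{r_*}{r(\boldsymbol\Sigma^\perp)}=1+Z,\qquad\bar{\mathbb E}Z^2\le C\delta.$$

If $|\bar e|\le1/2$, then $|r_*/r(\boldsymbol\Sigma^\perp)-1|\le C(|Z|+|\bar e|)$. The event $|\bar e|>1/2$ has averaged probability $O(G^{-2})$, and on it we use $r_*/r(\boldsymbol\Sigma^\perp)\le G$. Adding the two contributions proves the theorem. ∎

**Proof of Theorem 4.** *Reduction to one layer.* The pre-activations $h=\mathbf W_\ell x_{\ell-1}$ are i.i.d. standard Gaussian vectors. The derivative $\mathbf B$ of $\Phi$ at $h$ is block diagonal. In the notation of Lemma 1, its blocks are $\sigma^{-1}\mathbf R\boldsymbol\Pi$. The differential of one layer is $\mathbf B\mathbf W_\ell/|\Phi(h)|$, followed by the projection orthogonal to $\Phi(h)$.

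With positive probability, each group has exactly one active neuron. The differential then has rank at most $G-1$. This happens at some layer almost surely, which proves the claim for $k\ge G$.

Let $k\le G-1$. Given the past, $\mathbf W_\ell$ maps an orthonormal tangent frame to independent standard Gaussian vectors $z_1,\dots,z_k$, independent of $h$. Let $\mathbf S_j$ be the projection onto the span of $\Phi(h),\mathbf Bz_1,\dots,\mathbf Bz_{j-1}$. By Gram–Schmidt, the volume of the frame is multiplied by
$$\prod_{j\le k}\frac{|(\mathbf I-\mathbf S_j)\mathbf Bz_j|}{|\Phi(h)|},$$
and these factors are i.i.d. across layers.

Since $\mathbf S_k$ has rank at most $G-1$, we have $\|(\mathbf I-\mathbf S_k)\mathbf B\|\ge s_G(\mathbf B)$. This is at least the smallest norm of a block, and each block has norm at least $\sigma^{-1}\min_i|\boldsymbol\Pi\mathbf e_i|$. Put
$$X=\tfrac2d|(\mathbf I-\mathbf S_k)\mathbf Bz_k|^2,\qquad M=\tfrac2d|\Phi(h)|^2.$$
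Using the top singular direction, together with (8) and Lemma 1(b), we find that $\log X$ and $\log M$ are $O_*(\log d)$.

Up to a factor independent of $L$, the product $s_1(\mathbf J_L)\cdots s_k(\mathbf J_L)$ is the largest image volume among the finitely many coordinate frames. The strong law of large numbers therefore shows that $\gamma_k$ exists and that
$$2\gamma_k=\mathbb E\log X-\mathbb E\log M.$$

We have $|\mathbf S_k\mathbf Bz_k|^2=O_*(1)$, and $\boldsymbol\Pi\mathbf R\boldsymbol\Pi-\mathbf R$ has rank at most $4$. By Lemma 1(b), both $X$ and $M$ are then $1+O_*(d^{-1/2})$. Also $\mathbb EM=1$, and we show below that $\mathbb EX=1+O(1/d)$. Expand the logarithms on $[1/2,3/2]$ and use the moment bounds outside this interval. This gives
$$2\gamma_k=\mathbb EX-1-\tfrac12\operatorname{Var}X+\tfrac12\operatorname{Var}M+o(1/d).\tag{4}$$

*The mean of $X$.* Within a group, $\sigma$ is independent of $y$, and $\mathbb E\sigma^{-2}=g/(g-3)$. The symmetry $y\mapsto-y$ gives $\mathbb E\operatorname{tr}(\mathbf R\boldsymbol\Pi)=(g-2)/2$. Thus
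$$\tfrac2d\,\mathbb E|\mathbf Bz_k|^2=\frac{g-2}{g-3}.$$

The removed part $|\mathbf S_k\mathbf Bz_k|^2$ has conditional mean $\operatorname{tr}(\mathbf S_k\mathbf B\mathbf B^\top)\le k\|\mathbf B\|^2=O_*(1)$. After normalisation, the $k$ vectors spanning the range of $\mathbf S_k$ are asymptotically orthonormal. Moreover, in probability,
$$\frac{|\mathbf B^\top\mathbf Bz_j|^2}{|\mathbf Bz_j|^2}\to1,\qquad \frac{|\mathbf B^\top\Phi(h)|^2}{|\Phi(h)|^2}\to\frac{\frac12-\frac14-\frac1{2\pi}}{\frac12}=\frac12-\frac1\pi.$$
The first limit holds because each block of $\mathbf B^\top\mathbf B$ is $\sigma^{-2}\mathbf R$ up to a term of bounded rank and norm. The second follows from the law of large numbers and the identity
$$|\boldsymbol\Pi y_+|^2=|y_+|^2-\langle y_+,y\rangle^2/g-\langle y_+,\mathbf 1\rangle^2/g.$$
Consequently,
$$d(\mathbb EX-1)\to G-2k+1+2/\pi.$$

*The variance of $X$.* The removed part does not affect the leading order. Distinct coordinates of $\mathbf Ph$ have correlation $-1/(g-1)$, so the Gaussian orthant formula gives
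$$\operatorname{Var}(\operatorname{tr}\mathbf R)=\frac g4-\frac{g(g-1)}{2\pi}\arcsin\frac1{g-1}\sim g\Big(\frac14-\frac1{2\pi}\Big).$$
Given $y$, the variable $|\mathbf R\boldsymbol\Pi z|^2$ has mean $\operatorname{tr}\mathbf R+O(1)$ and variance $2\operatorname{tr}\mathbf R+O(1)$. Its variance divided by its squared mean is therefore asymptotic to $(5-2/\pi)/g$. The independent factor $\sigma^{-2}$ adds $2/g$. Averaging over the groups gives $d\operatorname{Var}X\to7-2/\pi$.

*The variance of $M$.* Within a group, $2|y_+|^2=g+\sum_iy_i|y_i|$. The function $a\mapsto a|a|$ has the Lipschitz derivative $2|a|$. Expanding in the sample mean of $h$, we obtain
$$\sum_iy_i|y_i|=\sum_i\big(h_i|h_i|-2\sqrt{2/\pi}\,h_i\big)+O_*(1).$$
The summands are independent with variance $3-8/\pi$, so $d\operatorname{Var}M\to3-8/\pi$.

Substituting the three limits into (4) gives $2d\gamma_k\to G-2k-1-1/\pi$. ∎

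**Proof of Theorem 5.** Let $G\ge2$. From layer $1$ onwards, $t_\ell$ is a Markov chain on $(0,\sqrt2]$. For fixed $g$ and $G$, Lemmas 2 and 3 show that $I=\log(t'/t)$ has uniformly bounded conditional second moments. The map $\Phi$ is almost surely differentiable at $h$. As $t\to0$, the variable $I$ therefore converges in law to the logarithmic growth of a tangent vector, and its mean tends to $\gamma_1$. Choose $t_0$ such that this mean is within $|\gamma_1|/2$ of $\gamma_1$ whenever $t\le t_0$.

*The case $G\ge4$.* Here $\gamma_1>0$. The variable $V=(\log(t_0/t))_+$ satisfies
$$\mathbb E_\ell V'^2\le V^2-\gamma_1V+C(g,G).$$
By (9), $\mathbb EV_1^2<\infty$. Summing over layers gives $\bar{\mathbb E}V\le C(g,G)/\gamma_1$. Fatou's lemma then shows that $\mathbb P(t_\ell\to0)=0$.

*The case $G\in\{2,3\}$.* Here $\gamma_1<0$. Let $\mathcal M_j$ be the martingale part of $\log t$, started at any layer. The Hájek–Rényi maximal inequality for martingales gives
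$$\mathbb P\big(\exists j:\mathcal M_j\ge a+|\gamma_1|j/2\big)\le\sum_{j\ge1}\frac{C(g,G)}{(a+|\gamma_1|j/2)^2}.$$
This tends to zero as $a\to\infty$. So there is $\eta>0$ such that, from any $t\le\eta$, the chain stays below $t_0$ forever with probability at least $1/2$.

By (7), the angle $\Theta$ in a group satisfies $\tan\Theta\le\tilde\chi/\zeta$ when $\zeta>0$. The chain therefore enters $(0,\eta]$ in one step with a probability bounded below, uniformly in its state. By Lévy's zero–one law, it eventually stays below $t_0$ almost surely. The martingale strong law then gives $t_\ell\to0$.

*The case $G=1$.* By the same bound on $\Theta$, at each layer there is a probability bounded below that both inputs activate the same single neuron. They coincide from then on. ∎

### A.2 Lemmas

**Lemma 1 (One group).** *Let $\mathbf W\in\mathbb R^{g\times d}$ be standard Gaussian. Let $x,x^b,x^c$ be unit vectors with $|x^b-x|,|x^c-x|\le t\le\sqrt2$. Put $h=\mathbf Wx$, $\sigma=\sigma(h)$, $y=y(h)$ and $\mathbf R=\operatorname{diag}(1_{y_i>0})$. Let $\boldsymbol\Pi$ be the projection onto $\{\mathbf 1,y\}^\perp$. Define $z_b=\mathbf W(x^b-\langle x^b,x\rangle x)$, and $z_c$ likewise; these vectors are independent of $h$. Then:*

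*(a) $|\Phi(\mathbf Wx^b)-\Phi(\mathbf Wx^c)|^2=\sigma^{-2}|\mathbf R(z_b-z_c)|^2+O_*(t^2(1+gt))$.*

*(b) Both $\operatorname{tr}\mathbf R$ and $|\Phi(h)|^2$ have mean $g/2$ and equal $g/2+O_*(\sqrt g)$. Moreover, $\frac12\le|\Phi(h)|^2\le g$ and $g/|\Phi(h)|^2=O_*(1)$.*

*(c) $|\Phi(\mathbf Wx^b)|^2-|\Phi(h)|^2=O_*(t\sqrt g+gt^2)$.*

*Proof.* Since $g\sigma^2\sim\chi^2_{g-1}$, we have $\sigma^{\pm1}=1+O_*(g^{-1/2})$.

We start with a counting bound. Suppose that the non-negative variables $\alpha_i=O_*(\alpha)$ and $\beta_i=O_*(\beta)$ are jointly independent of $\mathbf Ph$. Then
$$\sum_i\alpha_i1_{|(\mathbf Ph)_i|\le\beta_i}=O_*(\alpha(1+g\beta)).\tag{5}$$
Indeed, any $j\le g/2$ coordinates of $\mathbf Ph$ have covariance determinant $1-j/g\ge1/2$, and hence a bounded joint density. In the expansion of the $p$-th moment, the terms with $j$ distinct indices thus contribute at most $C_p\alpha^p(g\beta)^j$.

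The first-order expansion of $v\mapsto v/|v|$ with increment $\Delta$ has error at most $C|\Delta|^2/|v|^2$, whatever the size of $\Delta$. Hence $y_b=y(\mathbf Wx^b)$ satisfies, in Euclidean norm,
$$y_b=y+\sigma^{-1}\boldsymbol\Pi z_b+O_*(\sqrt g\,t^2)=y+\sigma^{-1}z_b+O_*(t+\sqrt g\,t^2).\tag{6}$$

(a) For $t>1$ all terms are $O_*(g)$, so assume $t\le1$. The matrix $\boldsymbol\Pi\mathbf R\boldsymbol\Pi-\mathbf R$ has rank at most $4$ and norm at most $1$. Its quadratic form at $z_b-z_c$ is therefore $O_*(t^2)$. The first expansion in (6) gives
$$|\mathbf R(y_b-y_c)|^2=\sigma^{-2}|\mathbf R(z_b-z_c)|^2+O_*(t^2+gt^3).$$
The left side differs from the left side of (a) by at most $\sum_{i\in S}(y_b-y_c)_i^2$, where $S$ is the set of coordinates at which $y,y_b,y_c$ do not all have the same sign. Since $\langle x^b,x\rangle,\langle x^c,x\rangle\ge1/2$, every $i\in S$ satisfies
$$|(\mathbf Ph)_i|\le2|(\mathbf Pz_b)_i|+2|(\mathbf Pz_c)_i|.$$
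Now use the second expansion in (6), and (5) with $\alpha=t^2$ and $\beta=t$.

(b) The means follow from the symmetry $y\mapsto-y$. The sample mean $\bar h$ is independent of $\mathbf Ph$, and the signs of $h_i$ and $y_i$ differ only if $|(\mathbf Ph)_i|\le|\bar h|$. So (5) gives the estimate for $\operatorname{tr}\mathbf R$. The estimate for $|\Phi(h)|^2$ follows from $|(\mathbf Ph)_+|=|h_+|+O_*(1)$.

Next, $|y_-|\le\|y_-\|_1=\|y_+\|_1\le\sqrt g\,|y_+|$, which gives $|y_+|^2\ge g/(g+1)$. The negative moments follow because $\mathbb P(|y_+|^2<g/4)\le C_pg^{-p/2}$ for every $p$ and all $g\ge K_p$.

(c) We have $|(y_b)_+|^2-|y_+|^2=2\langle y_+,y_b-y\rangle+O(|y_b-y|^2)$. Apply (6), noting that $\langle y_+,\boldsymbol\Pi z_b\rangle=O_*(t\sqrt g)$. ∎

**Lemma 2 (The mean map).** *For unit vectors $x^a,x^b$ at distance $t\in(0,\sqrt2]$, and for one group, let*
$$F(t)=\tfrac2g\,\mathbb E|\Phi(\mathbf Wx^a)-\Phi(\mathbf Wx^b)|^2,\qquad m(t)=\log(F(t)/t^2).$$
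*For large $g$, the function $m$ is uniformly bounded and has a unique zero $t_*=\frac{3\pi}{2g}(1+O(1/g))$. With $u=t/t_*$, and absolute constants $c,C>0$,*
$$c\le\frac{g\,m(t)}{1-u}\le C\quad(u\ne1),\qquad m(t)=\frac{1-u}{g}\Big(1+O\Big(\frac{1+u}g\Big)\Big).$$

*Proof.* Let $\theta$ be the angle between the inputs, so $t=2\sin(\theta/2)$. Let $\Theta$ be the angle between their centred pre-activations. Decomposing the second along the first gives
$$\Theta=\arg\big(\chi\cos\theta+\zeta\sin\theta,\ \tilde\chi\sin\theta\big),\tag{7}$$
where $\chi^2\sim\chi^2_{g-1}$, $\tilde\chi^2\sim\chi^2_{g-2}$ and $\zeta\sim\mathcal N(0,1)$ are independent.

Given $\Theta$, the pair of normalised vectors is rotation invariant in $\mathbf 1^\perp$. Their $i$-th coordinates have the form $(\omega_1,\ \omega_1\cos\Theta+\omega_2\sin\Theta)$, where $\omega$ is rotation invariant in the plane and $\mathbb E\omega_1^2=1$. By homogeneity of the ReLU, we may replace $\omega$ by a standard Gaussian vector when computing $F$. The arc-cosine formula [CS09] then gives
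$$F=\mathbb E\mathcal K(\Theta),\qquad \mathcal K(\theta)=2-\tfrac2\pi\big(\sin\theta+(\pi-\theta)\cos\theta\big)=\theta^2-\tfrac2{3\pi}\theta^3+O(\theta^4).$$

The vector in (7), divided by $\sqrt g$, is the image of $(\cos\theta,\sin\theta)$ under a matrix $\mathbf I+O_*(g^{-1/2})$ whose inverse is $O_*(1)$. Every fixed derivative of $\Theta$ in $\theta$ is therefore $O_*(1)$, uniformly in $\theta$. It follows that $F$ is bounded in $C^4[0,\sqrt2]$ and $F/t^2$ is bounded in $C^2[0,\sqrt2]$, uniformly in $g$.

As $g\to\infty$, the function $F/t^2$ converges to $\mathcal K(\theta)/t^2$ pointwise, and hence uniformly. Since $\mathcal K'(\theta)=2(1-\theta/\pi)\sin\theta$, this limit lies in $[1/2,1)$ for $t>0$. So $m$ is uniformly bounded in $C^2$. For each fixed $t_0>0$ and all large $g$, it is also bounded above by a negative constant on $[t_0,\sqrt2]$.

Near zero, $\Theta=(\tilde\chi/\chi)\theta-(\tilde\chi\zeta/\chi^2)\theta^2+O_*(\theta^3)$. The chi moments give
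$$\mathbb E(\tilde\chi/\chi)^2=\frac{g-2}{g-3},\qquad \mathbb E(\tilde\chi/\chi)^3=\frac{g-1}{g-4}.$$
Together with $\mathbb E\zeta=0$, these yield
$$m(0)=\frac1g+O(g^{-2}),\qquad \frac{dm}{dt}=-\frac2{3\pi}+O(g^{-1}+t).$$
The claims follow from the mean value theorem on a small fixed interval $[0,t_0]$, and from the preceding bounds outside it. ∎

**Lemma 3 (One layer).** *Let $G\ge2$, and let $x^a,x^b$ be unit vectors at distance $t\in(0,\sqrt2]$. Put $v^a=\Phi(\mathbf Wx^a)\in\mathbb R^d$, $\varepsilon^2=(1+gt)/d$, and*
$$Q_{ab}=\tfrac2d|v^a-v^b|^2,\qquad M_a=\tfrac2d|v^a|^2,\qquad \xi_{ab}=\frac{Q_{ab}}{F(t)}-\frac{M_a+M_b}2.$$
*Then $\xi_{ab}$ and $Q_{ab}/F(t)-1$ are centred and $O_*(\varepsilon)$. The next distance satisfies $t'^2=F(t)Y$, where*
$$Y=1+\xi_{ab}+O_*(\varepsilon^2),\qquad \log Y=O_*(\log d),\qquad \log Y=\xi_{ab}+O_*\big((1+gt)^2/d\big).$$

*Proof.* Apply Lemma 1 with $x=x^c=x^a$, and sum the centred contributions of the independent groups. Since $G^{-1/2}(g^{-1/2}+t)\le C\varepsilon$, we get
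$$Q_{ab}/F=1+O_*(\varepsilon),\qquad M_a=1+O_*(\varepsilon),\qquad M_a-M_b=O_*(t\varepsilon).$$
Jensen's inequality and Lemma 1(b) give $1/M_a=O_*(1)$. The expansion of $Y$ now follows from the identity
$$t'^2=\frac{Q_{ab}-(\sqrt{M_a}-\sqrt{M_b})^2}{\sqrt{M_aM_b}}.$$

To control $\log Y$ we need a small-ball estimate. For a coordinate vector $\mathbf e_i$, the variable $|\boldsymbol\Pi\mathbf e_i|^2/(1-1/g)$ has the law $\mathrm{Beta}(\frac{g-2}2,\frac12)$. Hence
$$\mathbb E\max_i|\boldsymbol\Pi\mathbf e_i|^{-1}\le Cg.\tag{8}$$
We claim that for every input angle $\theta\in(0,\pi)$ and every $\eta>0$,
$$\mathbb P(t'\le\eta)\le Cd^{5/2}\eta/\sin\theta.\tag{9}$$

We may assume $\eta\le d^{-2}$. Let $i$ and $j$ index the largest coordinates of $v^a$ in the first and second groups. By Lemma 1(b), both coordinates lie in $[(2g)^{-1/2},g^{1/2}]$, and $\rho=|v^b|/|v^a|\ge(2g)^{-1/2}$. If $t'\le\eta$, then $|v^b-\rho v^a|\le\sqrt d\,\eta$. This forces
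$$v^b_i>0,\qquad |v^b_i-v^b_jv^a_i/v^a_j|\le2d^{3/2}\eta.$$

Condition on $\mathbf Wx^a$, on the second group, and on the angle $\Theta$ of the first group. In the first group,
$$y_b=y\cos\Theta+\sqrt g\,\omega\sin\Theta,$$
where $\omega$ is uniform on the unit sphere of the range of $\boldsymbol\Pi$. The $i$-th coordinate of $y_b$ thus has density at most $C/(|\boldsymbol\Pi\mathbf e_i|\sin\Theta)$. By (7), $\Theta$ is independent of $y$ and $\mathbb E(1/\sin\Theta)\le C/\sin\theta$. Together with (8), this proves (9).

Since $F(t)\asymp\sin^2\theta$ for $t\le\sqrt2$, and $Y=O_*(1)$, estimate (9) gives $\log Y=O_*(\log d)$. Finally, separating the cases $|Y-1|\le1/2$ and $|Y-1|>1/2$,
$$|\log Y-(Y-1)|\le(Y-1)^2+16(Y-1)^4\big(|\log Y|+|Y-1|\big)=O_*(\varepsilon^2+\varepsilon^4\log d).$$
This implies the last claim. ∎

**Lemma 4 (All distances concentrate).** *For $a\ne b$, we have $e_{ab}=\bar O(G^{-1/2})$.*

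*Proof.* Put $u=|x^a-x^b|/t_*$, so that $u'^2=u^2e^mY$.

*Step 1: $u=\bar O(1)$.* By Lemma 3, $\mathbb E_\ell Y^p\le1+C_p(1+u)/(gG)$. For $u\ge2$, Lemma 2 gives $m\le-cu/g$, which dominates this error once $G\ge K_p$. For $u<2$, both terms are $O(1/g)$. Hence
$$\mathbb E_\ell u'^{2p}\le(1-c/g)u^{2p}+C_p/g,$$
and so $\bar{\mathbb E}u^{2p}\le C_p$. Lemma 3 now gives $\log Y=\xi+\bar O(1/d)$, where $\xi=\bar O(d^{-1/2})$ and $\mathbb E_\ell\xi=0$.

*Step 2: concentration.* Fix an even $p\ge2$. Define
$$w=2\log u,\qquad q(w)=e^{w/2}-1,\qquad U(w)=\int_0^wq(v)^{p-1}dv\ge0.$$
By (9) and Lemma 3, $U(w)$ is integrable at every layer. Write $w'=\tilde w+\log Y$, where $\tilde w=w+m$.

By Lemma 2, $m$ and $w$ have opposite signs, and $|m|\le C\min(|q(w)|/g,1)$. For large $g$ this implies $|m|\le\min(|w|/2,C)$. Consequently $c|q(w)|\le|q(\tilde w)|\le|q(w)|$, and
$$U(\tilde w)\le U(w)-|m|\,|q(\tilde w)|^{p-1}\le U(w)-c_p\,q(w)^p/g.$$

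Let $\hat q=\max(|q(w)|,|q(w')|)$, which is $\bar O(1)$ by Step 1. Taylor's theorem gives
$$U(w')\le U(\tilde w)+q(\tilde w)^{p-1}\log Y+C_p\,\hat q^{\,p-2}(1+\hat q)(\log Y)^2.$$
Put $A=(\bar{\mathbb E}\,q(w)^p)^{1/p}$. Take expectations and average over layers. Using $U\ge0$ and Hölder's inequality, we obtain
$$c_pA^p/g\le C_p(A^{p-1}+A^{p-2})/d.$$
Since $A\le C_p$, this gives $A^2\le C_p/G$. The lemma follows from $e_{ab}=(u-1)(u+1)$. ∎

**Lemma 5 (Fluctuations of the bulk).** *For eight distinct inputs, labelled $1,\dots,8$, let $\tau=\tau_{1234}$ and $\tilde\tau=\tau_{5678}$ be as in (3). Then*
$$\bar{\mathbb E}\big[(\tau^2-1)(\tilde\tau^2-1)\big]\le C\delta.$$

*Proof.* We show that $(\tau,\tilde\tau)$ has approximately the drift and covariance of two independent Ornstein–Uhlenbeck processes.

*Drift.* For each pair of inputs, $1+e_{ab}'=(1+e_{ab})\exp(m)Y$. Lemmas 2 and 4 give $m=-e_{ab}/(2g)+\bar O(\delta/(g\sqrt G))$. By Lemma 3,
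$$\mathbb E_\ell(e'_{ab}-e_{ab})=-\frac{e_{ab}}{2g}+\bar O\Big(\frac\delta{g\sqrt G}\Big),\qquad e'_{ab}-e_{ab}=\xi_{ab}+\bar O\Big(\frac\delta{\sqrt d}\Big).$$
In particular,
$$\mathbb E_\ell(\tau'-\tau)=-\frac{\tau}{2g}+\bar O(\delta/g).\tag{10}$$

*Noise.* The terms $M_a$ cancel in $\xi_{14}+\xi_{23}-\xi_{13}-\xi_{24}$. For each pair, $F/t_*^2=1+\bar O(\delta)$. Hence
$$\tau'-\tau=\sqrt{G/2}\,(T-\mathbb E_\ell T)+\bar O(\delta/\sqrt g),\qquad T=\frac{Q_{14}+Q_{23}-Q_{13}-Q_{24}}{2t_*^2}.$$

Apply Lemma 1 with $x=x^1$, taking for $t$ the largest distance among the eight representations. Thus $t=\bar O(1/g)$. Put
$$\alpha=\frac{z_1-z_2}{t_*},\quad\beta=\frac{z_3-z_4}{t_*},\quad\tilde\alpha=\frac{z_5-z_6}{t_*},\quad\tilde\beta=\frac{z_7-z_8}{t_*}.$$
Given the past, the vectors $(\alpha_i,\beta_i,\tilde\alpha_i,\tilde\beta_i)$ are i.i.d. Gaussian and independent of $h$. Their covariance differs from $\mathbf I_4$ by linear combinations of the $e_{ab}$ and by terms of size $O(t^4/t_*^2)$. It therefore equals $\mathbf I_4+\bar O(\delta)$.

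Let $\kappa=\mathbb E_\ell\alpha_i\beta_i$. By Lemma 1(a), one group contributes to $dT/2$ the amount
$$\sigma^{-2}\sum_i\mathbf R_{ii}\alpha_i\beta_i+O_*\big((1+gt)^3\big).$$
By Lemma 1(b) and $\sigma^{-2}=1+O_*(g^{-1/2})$, this equals
$$\sum_i\mathbf R_{ii}(\alpha_i\beta_i-\kappa)+\frac{\kappa g}2+O_*\big((1+gt)^3+|\kappa|\sqrt g\big).$$
The groups are conditionally independent, so their centred errors sum to $\bar O(\delta\sqrt d)$. We obtain
$$\tau'-\tau=\sqrt{\frac2{gd}}\sum_{i=1}^d\mathbf R_{ii}(\alpha_i\beta_i-\kappa)+\bar O(\delta/\sqrt g).$$
The same formula holds for $\tilde\tau$, with $\tilde\alpha$, $\tilde\beta$ and their covariance. Since $\mathbb E_\ell\mathbf R_{ii}=1/2$, Wick's formula shows that the increment $\Delta=(\tau'-\tau,\ \tilde\tau'-\tilde\tau)^\top$ satisfies
$$\Delta=\bar O(g^{-1/2}),\qquad \mathbb E_\ell\Delta\Delta^\top=\mathbf I_2/g+\bar O(\delta/g).\tag{11}$$

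*Averaging.* Let $\Psi=(\tau^2-1)(\tilde\tau^2-1)$. Expand this polynomial using (10), (11) and $\tau,\tilde\tau=\bar O(1)$. The terms of order three and four in $\Delta$ are $\bar O(g^{-3/2})$, so
$$\mathbb E_\ell(\Psi'-\Psi)=-\frac2g\Psi+\bar O(\delta/g).$$
For fixed $g$ and $G$, the variable $\Psi$ is bounded. The expectations of the left side therefore telescope, and their average over depth tends to zero. Multiplying by $g/2$ proves the lemma. ∎
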